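# Learning Ising Models from a Single Trajectory Without Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaitonde and Mossel showed that node-wise logistic regression learns an Ising model from one trajectory of symmetric block dynamics or round-robin dynamics. Their bound on the number of updates per site is exponential in the $\ell_1$ width $\lambda$, which gives $\exp(\Theta(\sqrt n))$ for the Sherrington–Kirkpatrick (SK) model. For the same dynamics, from any initial configuration, we show that the width in this exponent can be replaced by the size of the local fields that occur along the trajectory.

1. For models of bounded operator norm and arbitrary width, $T\gtrsim n$ updates per site give squared $\ell_2$ error $O(e^{4L}(n/T)\log(2T/n))$ per row on the sites whose local fields are usually at most $L$. A second bound, logarithmic in $n$ and polynomial in $\lambda$, contains the theorem of Gaitonde and Mossel and removes its $\log\log n$ factors.
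2. At every fixed temperature and from every start, $O_\varepsilon(n)$ updates per site recover the SK couplings to relative Frobenius error $\varepsilon$. This is optimal in $n$. From a stationary start, $n\varepsilon^{-2-o(1)}$ updates suffice, and $\Omega(n\varepsilon^{-2})$ are necessary.
3. The restriction on local fields cannot be dropped. From a worst-case start at low temperature, recovering every SK coupling takes $\exp(\Omega(\sqrt n))$ steps.

None of the proofs uses a mixing-time bound.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric with zero diagonal, and let $h\in\mathbb R^n$. The associated Ising model is the distribution
$$\mu(x)\propto\exp\left(\tfrac12x^TAx+h^Tx\right),\qquad x\in\{-1,1\}^n .$$
Its width is $\max_i(\|A_i\|_1+|h_i|)$, where $A_i$ is the $i$th row of $A$. We ask how long one must observe a local Markov chain for $\mu$ in order to estimate $A$.

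Bresler, Gamarnik, and Shah [BGS18] introduced this problem and recovered the graph of a bounded-degree model. Gaitonde and Mossel [GM24, Theorem 5.1] then recovered the parameters of any model of width $\lambda$. For symmetric block dynamics and round-robin dynamics, they showed that logistic regression has entrywise error $\varepsilon$ after
$$\widetilde O\left(\lambda^2e^{O(\lambda)}\log(n)/\varepsilon^4\right)$$
updates per site. Later work allows higher-order interactions [GMM25a] and weaker observations [GMM25b]. The exponential dependence on the width has remained, as Voitovych, Shetty, Golowich, and Rakhlin [VSGR26] point out.

This dependence excludes dense spin glasses. In the SK model the couplings are independent $\mathcal N(0,\beta^2/n)$ variables, so the width is of order $\beta\sqrt n$. From *independent* samples, the model can be learned in polynomial time for $\beta<1$ [GM24], and in fact for every fixed $\beta$, by a theorem of Chandrasekaran and Klivans [CK25]. When the chain mixes rapidly, as it does at high temperature (see e.g. [Wan26]), a trajectory can be thinned to nearly independent samples. At low temperature the mixing time is exponential [Sel25], and this reduction is unavailable.

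**Question 1.** *Can a model of large width be learned efficiently from one trajectory of a chain that does not mix?*

### 1.1 Our Results

Let $T$ be the expected number of updates per site. The *local field* at site $j$ is $b_j(x)=\langle A_j,x\rangle+h_j$. Call $j$ *$L$-active* if $|b_j|\le L$ for at least four fifths of the trajectory, and *$L$-bounded* if this holds throughout. Our upper bounds cover every symmetric block dynamics, including Glauber dynamics, as well as round-robin dynamics.

Our main theorem does not involve the width.

**Theorem 1.1** (Theorem 5.1, informal). *Suppose $\|A\|_{\rm op}$ and $\|h\|_2/\sqrt n$ are $O(1)$. For round-robin dynamics, suppose the triangular part of $A$ also has norm $O(1)$. From any start, if $T\gtrsim n$, then with high probability the logistic regression output $\widehat w_i$ of every $L$-active site $i$ satisfies*
$$\sum_{j\ L\text{-active}}(\widehat w_{ij}-A_{ij})^2\le O\left(e^{4L}\,\frac{n\log(2T/n)}{T}\right).$$

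The next theorem allows $T$ to be much smaller than $n$. It involves a parameter $\alpha\le\lambda$, which for symmetric block dynamics is just $\max_{j,k}|A_{jk}|$.

**Theorem 1.2** (Theorem 5.2, informal). *Suppose the width is at most $\lambda$, where $\lambda\ge1$. From any start, $T=\mathrm{poly}(\lambda)\,e^{8L+O(\alpha)}\log(n)/\varepsilon^4$ suffices to estimate every coupling between $L$-bounded sites to within $\varepsilon$.*

Every site is $\lambda$-bounded. Taking $L=\lambda$ therefore recovers [GM24, Theorem 5.1] without its $\log\log n$ factors, which answers a question posed there.

An operator norm bound forces most sites to be active on every trajectory. This gives a guarantee for the whole matrix, with no hypothesis on the trajectory (Corollary 6.1). For the SK model, where $\|A\|_F^2\approx\beta^2n$, we obtain the following.

**Theorem 1.3** (Theorem 6.2, informal). *For the SK model at any fixed $\beta$, logistic regression achieves $\|\widehat A-A\|_F^2\le\varepsilon^2n$ with $T=e^{O(1/\varepsilon)}n$ from any start, and with $T=n\varepsilon^{-2}e^{O(\sqrt{\log(1/\varepsilon)})}$ from a stationary start. From a stationary start and for small $\varepsilon$, every estimator needs $T=\Omega(n\varepsilon^{-2})$.*

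To our knowledge, this is the first polynomial guarantee for learning the low-temperature SK model from a single trajectory. Finally, we show that inactive sites are a real obstruction.

**Theorem 1.4** (Theorem 7.1, informal). *For large $\beta$, the SK model has a starting configuration from which $\exp(c\sqrt n)$ steps of Glauber dynamics do not reveal the sign of $A_{12}$.*

### 1.2 Other Related Work

The estimator is the constrained logistic regression of Wu, Sanghavi, and Dimakis [WSD19], whose analysis builds on Klivans and Meka [KM17]. The principle that typical local fields can replace the width was developed for independent samples in [GM24, CK25]. Daskalakis, Kandiros, and Yao [DKY25] study independent samples from models of bounded operator norm that also satisfy a modified log-Sobolev inequality. Jayakumar, Lokhov, Misra, and Vuffray [JLMV24] learn bounded-width models from independent samples of a metastable distribution. Shen, Wu, Majid, and Moitra [SWMM26] learn sparse Gaussian graphical models from a trajectory without mixing.

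**Organization.** Section 2 outlines the proofs and Section 3 fixes notation. Section 4 reduces learning to an exponential moment bound, which Section 5 proves for each dynamics. Section 6 treats the SK model, and Section 7 proves the lower bound for worst-case starts.

## 2 Technical Overview

**From prediction to parameters.** Fix a node $i$. A candidate regression vector makes an error $y(x)=\langle v,x\rangle+c$ in predicting the local field at $i$. We must show that $y$ cannot stay small along the trajectory unless $v$ is small. It suffices to prove an exponential moment bound for each fixed $(v,c)$. This reduction combines the standard Hellinger argument for likelihoods [Zha06] with randomized rounding in the style of Maurey, as in [BHLL08].

**A pointwise inequality.** The proof in [GM24] flips one spin and bounds the effect on all later updates. This costs $e^{O(\lambda)}$ and controls one coordinate of $v$ at a time. We treat all coordinates together, using the residual $Z=\sum_jv_j(x_j-\tanh b_j)$. Chatterjee [Cha07] showed that sums of this kind can be controlled at any temperature under an operator norm bound. We bound a weighted norm of $v$, at every configuration, by the prediction error plus a term that integration by parts shows to have mean zero.

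**Time reversal in place of mixing.** A mean-zero function need not have a small time average when the chain mixes slowly. Our particular function, however, is close to the sum of a forward and a backward martingale increment, in the spirit of Lyons and Zheng [LZ88]. This gives the exponential moment bound for stationary symmetric block dynamics. As in the theory of hydrodynamic limits [KOV89], an arbitrary start then costs a factor $e^{O(n)}$. Regression in $n$ dimensions already pays such a factor.

Round-robin dynamics is not reversible. There we apply the pointwise inequality to the law of a single sweep.

## 3 Preliminaries and Notation

Throughout, $n\ge2$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 Ising Models

Let $x^{\oplus j}$ be $x$ with coordinate $j$ negated. The derivative $\partial_jF(x)=\frac{x_j}2(F(x)-F(x^{\oplus j}))$ does not depend on $x_j$, and it satisfies
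$$\partial_j(fg)(x)=f(x^{\oplus j})\,\partial_jg(x)+g(x)\,\partial_jf(x).\tag{1}$$
For a distribution $\nu\propto e^H$ on a cube, put
$$b_j=\partial_jH,\qquad q_j=\operatorname{sech}^2b_j,\qquad s_j=x_j-\tanh b_j .$$
Given the other spins, $x_j$ has mean $\tanh b_j$ and variance $q_j$. Hence
$$\mathbb E_\nu[s_jF\mid x_{-j}]=q_j\,\partial_jF.\tag{2}$$
When no other distribution is named, this notation refers to $\mu$. Since $|(\log\operatorname{sech}^2)'|\le2$,
$$e^{-2|u|}\operatorname{sech}^2b\le\operatorname{sech}^2(b+u)\le e^{2|u|}\operatorname{sech}^2b.\tag{3}$$

We use the Schur test: a matrix whose absolute row and column sums are at most $m$ has operator norm at most $m$. We also use the following consequence of $e^{U-V}\le(1+2U)(1-V/2)$.

**Fact 3.1.** *If $U,V$ are $[0,1]$-valued and $\mathbb EV\ge4\mathbb EU$, then $\mathbb Ee^{U-V}\le1$.*

### 3.2 Dynamics

We observe $X_0$ and $(S_t,X_t)$ for $1\le t\le M$. The configuration $X_t$ is obtained from $X_{t-1}$ by resampling the block $S_t$ from $\mu$, conditionally on the spins outside it.

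- In *symmetric block dynamics*, each $S_t$ is drawn independently of the past from a fixed permutation-invariant law $\mathcal Q$ on nonempty subsets of $[n]$. We put $p=\Pr(i\in S_t)$ and $T=pM$.
- In *round-robin dynamics*, the sites are updated one at a time in a fixed cyclic order, which we label $1,\dots,n$. There are $T$ full sweeps, so $M=nT$.

A site is *eligible* at every step of symmetric block dynamics, and at its own update times in round-robin dynamics.

**Definition 1.** Site $j$ is *$L$-active* if $|b_j(X_t)|\le L$ for at least $4/5$ of the times $t\in[M]$ at which it is eligible. It is *$L$-bounded* if this holds at all such times. The random set of $L$-active sites is denoted $\mathcal A_L$.

**Definition 2.** For $B\ge1$, the model has *spectral size at most $B$* if $\|A\|_{\rm op}\le B$ and $\|h\|_2\le B\sqrt n$. For round-robin dynamics we also require $\|A_<\|_{\rm op}\le B$, where $A_<$ is the lower triangular part of $A$.

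By the Schur test, a model of width at most $\lambda$, where $\lambda\ge1$, has spectral size at most $\lambda$. Let $\omega(z)=\min\{|z|,z^2\}$ and
$$\alpha=\begin{cases}\max_{j,k}|A_{jk}|&\text{for symmetric block dynamics,}\\ \max_j\sum_k\omega(A_{jk})&\text{for round-robin dynamics.}\end{cases}$$
In both cases $\alpha\le\min\{\lambda,B^2\}$ and $\max_{j,k}|A_{jk}|\le1+\alpha$. We write $\kappa$ for a quantity $(2B)^Ce^{C\alpha}$, where the absolute constant $C$ may change between occurrences.

### 3.3 Logistic Regression

For node $i$, write $\theta=(w,g)\in\mathbb R^{[n]\setminus\{i\}}\times\mathbb R$ and $\theta^*=(A_i,h_i)$. Let $\widehat\theta=(\widehat w_i,\widehat g_i)$ minimize
$$\mathcal L(\theta)=\sum_{t\le M:\ i\in S_t}\log\left(1+\exp\left(-2X_{t,i}(\langle w,X_{t,-i}\rangle+g)\right)\right)$$
over one of the convex sets
$$\mathcal C_1=\{\|\theta\|_1\le\lambda\},\qquad\mathcal C_2=\{\|w\|_2\le B,\ |g|\le B\sqrt n\}.$$
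Set $\widehat w_{ii}=0$. Let $\widehat A_{ij}=\widehat A_{ji}$ be whichever of $\widehat w_{ij}$ and $\widehat w_{ji}$ is smaller in absolute value.

## 4 Learning from an Exponential Moment Bound

Fix a node $i$. For $\theta=\theta^*+(v,c)$, set $v_i=0$ and define
$$y(x)=\langle v,x\rangle+c,\qquad\ell(x)=q_i(x)\min\{1,y(x)^2\},\qquad\mathcal E(\theta)=\sum_{t\le M:\ i\in S_t}\ell(X_t).$$

**Definition 3.** Let $W\ge1$. Nonnegative random variables $(N_j)_{j\ne i}$, not depending on $\theta$, are *$W$-admissible* for node $i$ if, for every fixed $\theta$ with $\|v\|_2\le1$,
$$\mathbb E\exp\Big(\sum_{j\neq i}N_jv_j^2-\mathcal E(\theta)\Big)\le W .$$

**Theorem 4.1.** *Suppose $(N_j)$ is $W$-admissible and $\theta^*$ lies in the constraint set. With probability at least $1-\delta-e^{-T/3}$,*
$$\sum_{j\ne i}N_j(\widehat w_{ij}-A_{ij})^2\le\begin{cases}C\lambda^3\left(\sqrt{T\log n}+\log(nW/\delta)\right)&\text{for }\mathcal C_1,\\ CB^4\left(n\log(2T/n)+\log(W/\delta)\right)&\text{for }\mathcal C_2,\text{ if }T\ge n.\end{cases}$$

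*Proof.* Let $f=\log\cosh$. The Hellinger affinity of two spins with fields $b$ and $b+y$ is $e^{-d}$, where
$$d=\frac{f(b)+f(b+y)}2-f\left(b+\frac y2\right)=\frac12\int_0^{|y|}\min\{u,|y|-u\}\operatorname{sech}^2(b+u\operatorname{sign}y)\,du .$$
This increases with $|y|$ for a fixed sign of $y$, so (3) gives $d\ge\operatorname{sech}^2(b)\min\{1,y^2\}/60$. When $i\in S_t$, the spin $X_{t,i}$ has field $b_i(X_t)$ given the past, $S_t$, and $X_{t,-i}$. Successive conditioning therefore gives
$$\mathbb E\exp\left(-\tfrac12(\mathcal L(\theta)-\mathcal L(\theta^*))+\tfrac1{60}\mathcal E(\theta)\right)\le1 .$$

Suppose $\|v\|_2\le r$, where $r\ge1$. Dividing $(v,c)$ by $r$ can only decrease $\mathcal E$. Admissibility and Hölder's inequality now yield
$$\mathbb E\exp\Big(\tfrac1{61}\Big[r^{-2}\sum_jN_jv_j^2-30(\mathcal L(\theta)-\mathcal L(\theta^*))\Big]\Big)\le W .$$
For a fixed finite set $\mathcal N$ of such parameters, with probability $1-\delta$ every $\theta\in\mathcal N$ thus satisfies
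$$r^{-2}\sum_jN_jv_j^2\le30(\mathcal L(\theta)-\mathcal L(\theta^*))+61\log(|\mathcal N|W/\delta).\tag{4}$$

Suppose each point of the constraint set is the mean of a random $\widetilde\theta\in\mathcal N$ with $\operatorname{Var}\langle\widetilde\theta,z\rangle\le\sigma^2$ for all sign vectors $z$. With probability $1-e^{-T/3}$, node $i$ is updated at most $2T$ times. Each term of $\mathcal L$ has second derivative at most $1$ in the predicted field. Rounding $\widehat\theta$ therefore gives
$$\mathbb E_{\widetilde\theta}\,\mathcal L(\widetilde\theta)\le\mathcal L(\widehat\theta)+T\sigma^2\le\mathcal L(\theta^*)+T\sigma^2 .$$
Average (4) over $\widetilde\theta$ and apply Jensen's inequality to get
$$\sum_jN_j(\widehat w_{ij}-A_{ij})^2\le r^2\left(30T\sigma^2+61\log(|\mathcal N|W/\delta)\right).$$

For $\mathcal C_1$, round by averaging $k=\lceil\lambda\sqrt{T/\log n}\rceil$ independent random vertices of $\mathcal C_1$. Then $r=2\lambda$, $\sigma^2=\lambda^2/k$, and $|\mathcal N|\le(2n)^k$.

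For $\mathcal C_2$, round each coordinate independently to an adjacent multiple of $B/\sqrt T$. The rounded $w$ has norm at most $2B$, so we may take $r=3B$ and $\sigma^2=nB^2/T$. A volume bound gives $\log|\mathcal N|\le Cn\log(2T/n)$. $\square$

## 5 Learning from Block Dynamics at Large Width

Both theorems below hold for every symmetric block dynamics and for round-robin dynamics, from any initial configuration.

**Theorem 5.1.** *Suppose the model has spectral size at most $B$, and use the constraint set $\mathcal C_2$. Let $\delta\in(0,1/2]$ and $T\ge C(n+\log(1/\delta))$. With probability at least $1-\delta$, for all $L\ge0$ and all $i\in\mathcal A_L$,*
$$\sum_{j\in\mathcal A_L}(\widehat w_{ij}-A_{ij})^2\le(2B)^Ce^{C\alpha+4L}\,\frac{n\log(2T/n)+\log(1/\delta)}T .$$

**Theorem 5.2.** *Suppose the model has width at most $\lambda$, where $\lambda\ge1$, and use the constraint set $\mathcal C_1$. Let $L\ge0$, $\varepsilon,\delta\in(0,1/2]$, and*
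$$T\ge(2\lambda)^Ce^{C\alpha+8L}\log(n/\delta)/\varepsilon^4 .$$
*With probability at least $1-\delta$, we have $|\widehat A_{ij}-A_{ij}|\le\varepsilon$ for all $L$-bounded sites $i,j$.*

Section 5.1 proves the pointwise inequality. Sections 5.2–5.4 construct admissible weights, and Section 5.5 completes both proofs.

### 5.1 A Pointwise Inequality

In this subsection $\nu\propto e^H$ is a distribution on a cube, with discrete Hessian $J(x)=(\partial_j\partial_kH(x))_{j,k}$. Let $\phi(x)=\operatorname{sech}^2(\langle u,x\rangle+u_0)$. Assume, for some $B'\ge1$ and $a\ge0$ and all $x$, that
$$\|J(x)\|_{\rm op},\ \|u\|_2\le B',\qquad\max_{j,k}|J_{jk}(x)|,\ \|u\|_\infty\le a .$$
Put $K=3B'^2e^{4a}$. Fix $v$ with $\|v\|_2\le1$, and let $y=\langle v,x\rangle+c$ and $\ell=\phi\min\{1,y^2\}$. For a set $S$ of sites, define
$$Q_S=\sum_{j\in S}v_j^2q_j,\qquad Z_S=\sum_{j\in S}v_js_j,\qquad D_SF=\sum_{j\in S}v_jq_j\partial_jF .$$
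We omit $S$ when it contains all sites. Note that $Q_S\le1$. With $\|\nabla F\|_q^2=\sum_jq_j(\partial_jF)^2$, Cauchy–Schwarz gives $|D_SF|\le\sqrt{Q_S}\,\|\nabla F\|_q$.

**Lemma 5.3.** *We have $\phi(x^{\oplus j})/\phi(x)\in[1/K,K]$, $\|\nabla\phi\|_q\le K\phi$, and $\|\nabla Z_S\|_q\le2K\sqrt{Q_S}$. Moreover, for every function $g$,*
$$|D_S(\phi g)|\le K\phi\sqrt{Q_S}\left(\|\nabla g\|_q+|g|\right).\tag{5}$$

*Proof.* By (3), the ratio lies in $[e^{-4a},e^{4a}]$ and $|\partial_j\phi|\le2e^{4a}|u_j|\phi$. This proves the first two claims, and (5) follows from (1). For the third claim,
$$\partial_j\tanh b_k=J_{jk}\int_0^1\operatorname{sech}^2(b_k-2tx_jJ_{jk})\,dt=(J_{jk}+E_{jk})\,q_k,\qquad|E_{jk}|\le2e^{4a}J_{jk}^2 .$$
The Schur test gives $\|E\|_{\rm op}\le2e^{4a}B'^2$, so $\|J+E\|_{\rm op}\le K$. The gradient of $\sum_{k\in S}v_k\tanh b_k$ therefore has Euclidean norm at most $K(\sum_{k\in S}v_k^2q_k^2)^{1/2}\le K\sqrt{Q_S}$. The linear part of $Z_S$ contributes $\sqrt{Q_S}$ to $\|\nabla Z_S\|_q$. $\square$

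**Lemma 5.4.** *For every $S$, we have $\mathbb E_\nu[\phi Z_S^2\mid x_{-S}]\le5K^2\,\mathbb E_\nu[\phi Q_S\mid x_{-S}]$.*

*Proof.* By (2), the left side equals $\mathbb E_\nu[D_S(\phi Z_S)\mid x_{-S}]$. By Lemma 5.3,
$$D_S(\phi Z_S)\le2K^2\phi Q_S+K\phi\sqrt{Q_S}\,|Z_S|\le\tfrac52K^2\phi Q_S+\tfrac12\phi Z_S^2 .$$
Take conditional expectations and rearrange. $\square$

Let $\psi(z)=\max\{-3,\min\{z,3\}\}$ and $\eta=1/(24K^3)$. Our test function is
$$F=\phi\cdot\left(\psi(y)-2\psi(\eta Z)\right).$$
Since $\psi$ is $1$-Lipschitz, Lemma 5.3 gives
$$|F|\le9\phi,\qquad|D_SF|\le11K\phi\sqrt{Q_S}.\tag{6}$$

**Proposition 5.5.** *Fix $x$. Let $\zeta$ be any number with the sign of $Z$ such that $|\psi(\eta Z)|/(2\eta)\le|\zeta|\le|Z|$. Then*
$$DF-\zeta F\ge\frac{\phi Q}{2K}-234K^3\ell .$$

*Proof.* Write $Y=|\psi(y)|$ and $V=|\psi(\eta Z)|$. Each product $v_j\partial_j\psi(y)$ is nonnegative. It equals $v_j^2$ when $|y|\le1$, because one flip changes $y$ by at most $2$. Also $Q\mathbf 1[|y|>1]\le Y^2$. By (1) and Lemma 5.3,
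$$D(\phi\psi(y))\ge\phi\left(Q/K-Y^2-KY\sqrt Q\right),\qquad|D(\phi\psi(\eta Z))|\le\phi\left(2\eta K^2Q+KV\sqrt Q\right).$$
If $V<Y$, then $V=\eta|Z|$ and so $|\zeta|\le Y/\eta$. In all cases, therefore,
$$-\zeta F\ge\phi\left(|\zeta|V+|\zeta|(V-Y)\right)\ge\phi\left(\frac{V^2}{2\eta}-\frac{Y^2}\eta\right).$$
Combine these three bounds using
$$KY\sqrt Q\le\frac Q{4K}+K^3Y^2,\qquad2KV\sqrt Q\le\frac{V^2}{2\eta}+2\eta K^2Q .$$
The result is
$$\frac{DF-\zeta F}\phi\ge\left(\frac3{4K}-6\eta K^2\right)Q-\left(1+K^3+\frac1\eta\right)Y^2\ge\frac Q{2K}-26K^3Y^2 .$$
Finally, $Y^2\le9\min\{1,y^2\}$. $\square$

### 5.2 Symmetric Block Dynamics

**Proposition 5.6.** *Consider symmetric block dynamics for a model of spectral size at most $B$. From any start, the weights*
$$N_j=\frac p\kappa\sum_{t=1}^Mq_i(X_t)q_j(X_t)$$
*are $e^{4Bn}$-admissible for node $i$.*

*Proof.* Every configuration has $\mu(x)\ge2^{-n}e^{-3Bn}\ge e^{-4Bn}$. It thus suffices to prove $1$-admissibility when $X_0\sim\mu$. We apply Section 5.1 with $\nu=\mu$, $J=A$, $\phi=q_i$, and $K=3B^2e^{4\alpha}$.

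**Step 1: comparison rules.** For functions of $(S,x)$, write $G\preceq G'$ if
$$\mathbb E\exp\Big(\frac1\gamma\sum_{t=1}^M(G-G')(S_t,X_t)\Big)\le1$$
for some $0<\gamma\le(2K)^{O(1)}$. By Jensen's inequality, we may always increase $\gamma$. By Hölder's inequality, two such relations may be added or chained, and their constants $\gamma$ add. We may also multiply a relation by a positive constant of size at most $(2K)^{O(1)}$. A pointwise inequality implies $\preceq$. We use these operations a bounded number of times.

Define three averaging operators:

- $\mathsf PG(S,x)=\mathbb E_\mu[G(S,X)\mid X_{-S}=x_{-S}]$.
- $\mathsf UG(S,x)$ is the average of $G(S',x)$ over all $S'$ with $|S'|=|S|$.
- $\mathsf VG(S,x)=\mathbb E_{S'\sim\mathcal Q}\,G(S',x)$.

For each $\mathsf E\in\{\mathsf P,\mathsf U,\mathsf V\}$, we claim that
$$\mathbb E\prod_{t=1}^M\frac{e^G}{\mathsf Ee^G}(S_t,X_t)=1.\tag{7}$$
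For $\mathsf P$, this follows by conditioning forward in time. For the other two, let $P_S$ be the kernel that resamples $S$. It is reversible for $\mu$, so a trajectory has probability
$$\mu(x_0)\prod_t\mathcal Q(S_t)P_{S_t}(x_{t-1},x_t)=\mu(x_M)\prod_t\mathcal Q(S_t)P_{S_t}(x_t,x_{t-1}).$$
Consequently $S_t$ has law $\mathcal Q$ given $X_t$ and everything after time $t$. Given its size as well, it is uniform. Conditioning backward in time proves (7) for $\mathsf V$ and $\mathsf U$.

Let $m\le(2K)^{O(1)}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, applying (7) to $\pm G/m$ gives
$$\pm(G-\mathsf EG)\preceq m^{-1}\mathsf E[G^2]\qquad\text{if }|G|\le m.\tag{8}$$
Using (8) with $2m$ in place of $m$, we also get
$$G\preceq2\,\mathsf EG\quad\text{and}\quad\mathsf EG\preceq2G\qquad\text{if }0\le G\le m.\tag{9}$$

**Step 2: second moments.** Put $\rho=|S|/n$ and $\Pi=\rho\phi Q=\mathsf U[\phi Q_S]$. Two uses of (9) give
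$$\mathsf P[\phi Q_S]\preceq4\Pi.\tag{10}$$
For $j\in S$, conditioning on $x_{-j}$ and using Lemma 5.3 shows that $\mathsf P[\phi s_j^2]\le K\,\mathsf P[\phi q_j]$. Hence
$$\rho\phi\sum_jv_j^2s_j^2=\mathsf U\Big[\phi\sum_{j\in S}v_j^2s_j^2\Big]\preceq4\,\mathsf P\Big[\phi\sum_{j\in S}v_j^2s_j^2\Big]\preceq16K\Pi.\tag{11}$$

**Step 3: integration by parts along the trajectory.** Let $R=C_1K^3$, where $C_1\ge72$ is an absolute constant chosen in Step 4. The constants $C$ in this step do not depend on $C_1$. The function $\chi(z)=R\tanh(z/R)$ satisfies
$$\tfrac12\min\{|z|,R\}\le|\chi(z)|\le\min\{|z|,R\},\qquad|\chi''|\le1/R,\qquad|z-\chi(z)|\le z^2/(2R).$$
Define
$$G=D_SF-\chi(Z_S)F,\qquad\zeta=\chi(\rho Z)/\rho .$$
Since $R\ge3/\eta$, this $\zeta$ meets the hypothesis of Proposition 5.5.

By (2), $\mathsf PG=\mathsf P[(Z_S-\chi(Z_S))F]$. By (6), $|G|\le20R$ and $G^2\le C(K^2\phi Q_S+\phi Z_S^2)$. Lemma 5.4 and (10) therefore give
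$$\mathsf PG\le\frac9{2R}\mathsf P[\phi Z_S^2]\preceq\frac{CK^2}R\Pi,\qquad\mathsf P[G^2]\preceq CK^2\Pi .$$
Also $\mathsf U[G^2]\preceq4\,\mathsf P[G^2]$ by (9). Applying (8) once backward and once forward,
$$\mathsf UG=(\mathsf UG-G)+(G-\mathsf PG)+\mathsf PG\preceq\frac{\mathsf U[G^2]+\mathsf P[G^2]}{20R}+\mathsf PG\preceq\frac{CK^2}R\Pi.\tag{12}$$

On the other hand, $\mathsf UG=\rho DF-F\,\mathsf U[\chi(Z_S)]$. For fixed $x$ and a uniform set $S$ of size $k=\rho n\ge1$, the sum $Z_S$ has mean $\rho Z$. Its variance is at most
$$\frac{k(n-k)}{n(n-1)}\sum_jv_j^2s_j^2\le\rho\sum_jv_j^2s_j^2 .$$
Taylor's theorem gives $|\mathsf U[\chi(Z_S)]-\rho\zeta|\le\frac\rho{2R}\sum_jv_j^2s_j^2$. Together with (6), (11), and (12), this shows that
$$\rho(DF-\zeta F)\preceq\frac{CK^2}R\Pi .$$

**Step 4: conclusion.** Choose $C_1$ so that $CK^2/R\le1/(4K)$. Proposition 5.5 then gives $\Pi\preceq936K^4\rho\ell$. We have $p\phi Q=\mathsf V\Pi$ and $\rho\ell=\mathsf U[\mathbf 1[i\in S]\,\ell]$, so (9) yields
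$$p\phi Q\preceq3744K^4\,\mathbf 1[i\in S]\,\ell .$$
Increase the constant $\gamma$ in this relation to some $\kappa\ge3744K^4$. Since $\mathcal E(\theta)\ge0$, we obtain $\mathbb E\exp(\sum_jN_jv_j^2-\mathcal E(\theta))\le1$. $\square$

### 5.3 Round-Robin Dynamics

**Proposition 5.7.** *Consider round-robin dynamics for a model of spectral size at most $B$, from any start, with $T\ge5$. Each node $i$ has $1$-admissible weights with the following property. With probability $1-ne^{-\Omega(T)}$, for all $L$ and all $j\ne i$ with $i,j\in\mathcal A_L$, we have $N_j\ge Te^{-4L}/\kappa$.*

*Proof.* A *round* is one of the $T-1$ periods between consecutive updates of $i$. Every other site is updated exactly once in a round. Given the past, the new spins $x\in\{-1,1\}^{[n]\setminus\{i\}}$ have law $\nu\propto e^H$, where
$$H(x)=\sum_k\left(x_k\vartheta_k-f(\vartheta_k)\right),\qquad\vartheta=\Lambda x+\vartheta^0,\qquad f=\log\cosh .$$
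Here $\vartheta_k$ is the field of $\mu$ at site $k$ when it is updated, and $\vartheta^0$ is determined by the past. The entry $\Lambda_{kj}$ is $A_{kj}$ if $j$ precedes $k$ in the round, and zero otherwise. The matrix $\Lambda$ consists of two diagonal blocks of $A_<$ and one off-diagonal block of $A$, so $\|\Lambda\|_{\rm op}\le2B$.

**The Hessian.** For $j\ne l$ we have $J_{jl}=A_{jl}-\sum_k\partial_j\partial_lf(\vartheta_k)$, and
$$\partial_j\partial_lf(\vartheta_k)=\Lambda_{kj}\Lambda_{kl}\int_0^1\!\!\int_0^1\operatorname{sech}^2(\vartheta_k-2sx_j\Lambda_{kj}-2tx_l\Lambda_{kl})\,ds\,dt.\tag{13}$$
In absolute value this is at most $|\Lambda_{kj}\Lambda_{kl}|$. It is also at most $|\Lambda_{kj}|$, because $f$ is $1$-Lipschitz. It is therefore at most $\omega(\Lambda_{kj})+\omega(\Lambda_{kl})$, and $|J_{jl}|\le1+3\alpha$.

For the operator norm, recall that $\operatorname{sech}$ is the characteristic function of a centered law of variance one. Thus $\operatorname{sech}^2z=\mathbb Ee^{\mathrm i\xi z}$ for a real random variable $\xi$ with $\mathbb E\xi^2=2$. The sum of (13) over $k$ is then the $(j,l)$ entry of
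$$\mathbb E\left[\Gamma^T\operatorname{diag}(e^{\mathrm i\xi\vartheta})\Gamma\right],\qquad\Gamma_{kj}=\Lambda_{kj}\int_0^1e^{-2\mathrm i\xi sx_j\Lambda_{kj}}\,ds .$$
Since $|\Gamma_{kj}-\Lambda_{kj}|\le|\xi|\Lambda_{kj}^2$, the Schur test gives $\|\Gamma\|_{\rm op}\le2B+|\xi|B^2$. Hence $\mathbb E\|\Gamma\|_{\rm op}^2\le12B^4$. Deleting the diagonal of a matrix at most doubles its norm, so $\|J\|_{\rm op}\le25B^4$.

**Admissibility.** Apply Section 5.1 to $\nu$, with $\phi=\operatorname{sech}^2(\langle A_i,x\rangle+h_i)$, $B'=25B^4$, and $a=1+3\alpha$. By (2), $\mathbb E_\nu[DF-ZF]=0$. Proposition 5.5 with $\zeta=Z$ gives $\mathbb E_\nu[\phi Q]\le468K^4\,\mathbb E_\nu\ell$. Applying Fact 3.1 in each round shows that
$$N_j=\frac1{1872K^4}\sum_{\rm rounds}\phi(x)\operatorname{sech}^2(\partial_jH(x))$$
is $1$-admissible. Each summand uses the function $H$ and the outcome $x$ of its own round.

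**Size of the weights.** We have
$$\partial_jH-\vartheta_j=\sum_k\Lambda_{kj}(x_k-\tanh\vartheta_k)+\sum_k\left(\Lambda_{kj}\tanh\vartheta_k-\partial_jf(\vartheta_k)\right).$$
Each term of the second sum has absolute value at most $2\omega(\Lambda_{kj})$. In the first sum, the terms with $|\Lambda_{kj}|>1$ contribute at most $2\alpha$ in absolute value. The remaining terms are martingale differences of total variance at most $\alpha$. Thus $\mathbb E_\nu|\partial_jH-\vartheta_j|\le4\alpha+\sqrt\alpha\le5\alpha+1$.

By Markov's inequality, $|\partial_jH-\vartheta_j|\le10(5\alpha+1)$ holds in each round with conditional probability at least $9/10$. By Azuma's inequality and a union bound, with probability $1-ne^{-\Omega(T)}$ it fails in at most $T/5$ rounds for each $j$.

If $i,j\in\mathcal A_L$, then at least $T-1-3T/5\ge T/5$ rounds satisfy this inequality together with $|\vartheta_j|\le L$ and $\phi(x)\ge e^{-2L}$. By (3), each such round contributes at least $e^{-4L}/\kappa$ to $N_j$. $\square$

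### 5.4 Short Windows

Theorem 5.2 cannot afford the factor $e^{4Bn}$ in Proposition 5.6. For that theorem we use the path-flipping argument of [GM24, Section 5.2], restricted to windows of about $1/\lambda$ sweeps. On such a window, a flipped spin has bounded influence on the later updates.

**Proposition 5.8.** *Consider symmetric block dynamics for a model of width at most $\lambda$, where $\lambda\ge1$, from any start. Fix $i\ne j$ and $L\ge0$, and let $T\ge C\lambda$. Node $i$ has $1$-admissible weights with the following property. With probability $1-e^{-\Omega(T/\lambda)}$, if $i$ and $j$ are $L$-bounded then $N_j\ge Te^{-4L-8\alpha}/(C\lambda)$.*

*Proof.* Extend the block sequence indefinitely, and cut it after each update of $i$. This splits it into i.i.d. *excursions*. Index one excursion as $S_1,\dots,S_\tau$, and let $\sigma$ be the last time in it at which $j$ is updated. Put $\operatorname{wt}(S)=\sum_{k\in S\setminus\{i\}}|A_{jk}|$. Call the excursion *good* if $\sigma$ exists and $\sum_{\sigma<t\le\tau}\operatorname{wt}(S_t)\le2$.

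We claim that an excursion is good with probability at least $1/(20\lambda)$. Let $r=\Pr(j\in S\mid i\in S)$. If $r\ge1/(8\lambda)$, the event $\sigma=\tau$ suffices. Otherwise, symmetry and Markov's inequality show that $j\notin S_\tau$ and $\operatorname{wt}(S_\tau)\le1$ with probability at least $3/4$.

Read backward, the earlier blocks are independent of $S_\tau$. They are distributed as an i.i.d. $\mathcal Q$-sequence stopped just before its first block containing $i$. Let $1\le l\le\lceil1/(8p\lambda)\rceil$. The first $l-1$ blocks of that sequence avoid $i$ and $j$ and have total weight at most $1$ with probability at least $1-(l-1)p(2+\lambda)\ge5/8$. The next block contains $j$ but not $i$ with probability $p(1-r)\ge7p/8$. These events are disjoint for different $l$, so the excursion is good with probability at least $\frac34\cdot\frac58\cdot\frac78\cdot\frac1{8\lambda}\ge\frac1{20\lambda}$.

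Now condition on the whole block sequence and on the spins before a good excursion. Let $I$ indicate the event that $|b_j(X_\sigma)|\le L$ and $|b_i(X_\tau)|\le L$. Negating $X_{t,j}$ for $\sigma\le t\le\tau$ is an involution on the paths of the excursion.

Take a path with $I=1$. The involution multiplies the probability of step $\sigma$ by at least $e^{-2L}$. It multiplies the probability of each later step $t$ by at least $\exp(-4\sum_{k\in S_t}|A_{jk}|)$. The total factor is at least $e^{-2L-8-4\alpha}$. Both paths end with $q_i\ge e^{-2L-4\alpha}$, and at least one ends with $|y|\ge|v_j|$. Summing over paths gives
$$2\,\mathbb E\,\ell(X_\tau)\ge e^{-4L-8-8\alpha}v_j^2\,\mathbb EI .$$

Let $N_j$ be $\frac18e^{-4L-8-8\alpha}$ times the sum of $I$ over the good excursions completed by time $M$. Set the other weights to zero. By Fact 3.1, these weights are $1$-admissible.

By Chernoff bounds, with probability $1-e^{-\Omega(T/\lambda)}$ the first $\lfloor T/2\rfloor$ excursions end by time $M$ and at least $T/(100\lambda)$ of them are good. If $i$ and $j$ are $L$-bounded, then $I=1$ in all of these. $\square$

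### 5.5 Proofs of the Main Theorems

*Proof of Theorem 5.1.* For symmetric block dynamics, two $L$-active sites both have fields of size at most $L$ at $3M/5$ or more times. The weights of Proposition 5.6 therefore satisfy $N_j\ge Te^{-4L}/\kappa$ whenever $i,j\in\mathcal A_L$. For round-robin dynamics, Proposition 5.7 gives the same bound for all $i,j,L$ with probability $1-n^2e^{-\Omega(T)}$.

Apply Theorem 4.1 to each node with $W=e^{4Bn}$ and failure probability $\delta/(2n)$. The assumption on $T$ makes the remaining failure probabilities sum to at most $\delta/2$. $\square$

*Proof of Theorem 5.2.* Take $B=\lambda$. For each ordered pair $(i,j)$, apply Theorem 4.1 with $W=1$ and failure probability $\delta/(2n^2)$. Use the weights of Proposition 5.7 or 5.8, according to the dynamics. With probability $1-\delta$, all $L$-bounded $i,j$ satisfy
$$(\widehat w_{ij}-A_{ij})^2\le\kappa e^{4L}\left(\sqrt{\frac{\log n}T}+\frac{\log(n/\delta)}T\right)\le\varepsilon^2 .$$
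The entry $\widehat A_{ij}$ is one of $\widehat w_{ij}$ and $\widehat w_{ji}$. $\square$

## 6 Learning the Sherrington–Kirkpatrick Model at Every Temperature

We first remove all reference to active sites.

**Corollary 6.1.** *In the setting of Theorem 5.1, let $\varepsilon\in(0,1]$ and $T\ge e^{CB^2/\varepsilon}(n+\log(1/\delta))$. Then $\|\widehat A-A\|_F^2\le\varepsilon^2n$ with probability at least $1-\delta$.*

*Proof.* By our symmetrization rule, every row of $\widehat A$ has norm at most $B$. The same holds for $A$. On the event of Theorem 5.1, it follows that for every $L$,
$$\frac{\|\widehat A-A\|_F^2}n\le\kappa e^{4L}\,\frac{n\log(2T/n)+\log(1/\delta)}T+8B^2\frac{|\mathcal A_L^c|}n.\tag{14}$$

The vector $Ax+h$ of local fields always has norm at most $2B\sqrt n$. In a round-robin sweep from $x$ to $x'$, the fields at the update times form the vector $A_<x'+A_<^Tx+h$, which has norm at most $3B\sqrt n$.

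An inactive site has mean squared field at least $L^2/5$ over its eligible times. Hence $|\mathcal A_L^c|\le45B^2n/L^2$ on every trajectory. Take $L=27B^2/\varepsilon$ in (14) and use $\kappa\le e^{O(B^2)}$. $\square$

In the SK model at inverse temperature $\beta>0$, the entries $A_{ij}$ for $i<j$ are independent $\mathcal N(0,\beta^2/n)$ variables. We take the $h_i$ to be i.i.d. Gaussian and independent of $A$, with any fixed mean and variance. The variance may be zero. Probabilities and expectations below include the randomness of $(A,h)$.

**Theorem 6.2.** *There are constants $B$ and $C'$, depending only on $\beta$ and the law of $h_1$, such that the following holds. Let $\varepsilon\in(0,1/2]$, use the constraint set $\mathcal C_2$, and observe any symmetric block dynamics or round-robin dynamics.*

1. *Let $X_0$ be arbitrary, possibly depending on $(A,h)$. If $T\ge e^{C'/\varepsilon}n$, then $\|\widehat A-A\|_F^2\le\varepsilon^2n$ with probability $1-o(1)$.*
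2. *Let $X_0\sim\mu$. If $T\ge n\varepsilon^{-2}e^{C'\sqrt{\log(1/\varepsilon)}}$, then $\mathbb E\|\widehat A-A\|_F^2\le\varepsilon^2n+o(1)$.*
3. *Let $X_0\sim\mu$. If $T\ge n\varepsilon^{-2}e^{C'\sqrt{\log(n/\varepsilon)}}$, then $\max_i\|\widehat w_i-A_i\|_2\le\varepsilon$ with probability $1-o(1)$.*
4. *Let $X_0\sim\mu$. Every estimator $\widetilde A$ satisfies*
$$\mathbb E\|\widetilde A-A\|_F^2\ge\frac{n(n-1)}{n/\beta^2+2T+1}.$$

*Proof.* Constants in this proof may depend on $\beta$ and the law of $h_1$. The matrix $A_<$ has independent centered Gaussian entries of variance at most $\beta^2/n$. Its norm is therefore $O(\beta)$ with probability $1-e^{-\Omega(n)}$ [Ver18, Theorem 4.4.5]. Gaussian norm concentration handles $h$. So for a suitable constant $B$, the spectral size is at most $B$ with probability $1-e^{-\Omega(n)}$. Part 1 follows from Corollary 6.1 with $\delta=e^{-n}$.

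For parts 2 and 3, we bound the local fields by the argument of [CK25]. Let $\mu^{(j)}$ be the model with site $j$ deleted, which is independent of $(A_j,h_j)$. The $\mu$-marginal of $x_{-j}$ has density $\cosh b_j/\mathbb E_{\mu^{(j)}}\cosh b_j\le\cosh b_j$ with respect to $\mu^{(j)}$. For fixed $x_{-j}$, the field $b_j$ is distributed as a Gaussian variable $b$ of bounded mean and variance. Thus
$$\mathbb E\,\mu(|b_j|>L)\le\mathbb E\left[\cosh(b)\mathbf 1[|b|>L]\right]\le O(1)\,e^{-\Omega(L^2)} .$$
Every $X_t$ has law $\mu$, so Markov's inequality gives $\mathbb E|\mathcal A_L^c|\le O(n)\,e^{-\Omega(L^2)}$.

For part 2, take $\delta=e^{-n}$ and let $L$ be a large multiple of $\sqrt{\log(1/\varepsilon)}$ in (14). The exceptional events have probability $e^{-\Omega(n)}$. Since $\|\widehat A\|_F^2\le B^2n$, they contribute $o(1)$ to the expectation by Cauchy–Schwarz.

For part 3, let $L$ be a large multiple of $\sqrt{\log n}$. Then all sites are $L$-active with probability $1-o(1)$, and Theorem 5.1 applies.

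For part 4, condition on all parameters except $A_{ij}$. The Fisher information of the trajectory about $A_{ij}$ is
$$\operatorname{Var}_\mu(x_ix_j)+\sum_t\mathbb E\operatorname{Var}(X_{t,i}X_{t,j}\mid X_{t-1},S_t)\le1+2T,$$
because a summand vanishes unless $S_t$ contains $i$ or $j$. The van Trees inequality [GL95] states that under a Gaussian prior of variance $s^2$, with Fisher information at most $I$, the mean squared error is at least $1/(s^{-2}+I)$. Apply it with $s^2=\beta^2/n$ and sum over $i\ne j$. $\square$

## 7 Frozen Spins from Worst-Case Starts

The guarantee for every row in Theorem 6.2(3) does not extend to arbitrary starts.

**Theorem 7.1.** *There are constants $\beta_0,c>0$ with the following property. For the zero-field SK model at any fixed $\beta\ge\beta_0$, one can choose $X_0$ as a function of $A$ so that no test based on $e^{c\sqrt n}$ steps of Glauber dynamics finds the sign of $A_{12}$ with probability more than $1/2+o(1)$.*

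We adapt Sellke's use of gapped states as traps [Sel25]. The additional step is to find a trap in which two given spins have fields of order $\sqrt n$. We need the following result, which we state in our normalization.

**Fact 7.2** ([DGZ23, Theorem 3], as stated in [Sel25, Proposition 2.2]). *There is $\gamma>0$ such that the following holds for each fixed $\delta>0$. Let $G$ be a symmetric, zero-diagonal matrix of order $n-2$ with independent $\mathcal N(0,1/n)$ entries above the diagonal. With probability $1-o(1)$, some sign vector $x$ has $x_k(Gx)_k\ge\gamma$ for all but at most $\delta n$ indices $k$.*

*Proof of Theorem 7.1.* Let $G$ be the restriction of $A/\beta$ to the sites $3,\dots,n$. Let $g_1,g_2$ be the first two rows of $A/\beta$, restricted to those sites. Fix a sufficiently small absolute constant $\rho>0$, and put $\eta=\rho^{3/4}$ and $r=\lfloor\rho n\rfloor$. For sign vectors $x$ on the sites $3,\dots,n$, define
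$$\Delta(x)=\min_{|E|\le\rho^3n}\Big(\sum_{k\notin E}(\gamma-x_k(Gx)_k)_+^2\Big)^{1/2},\qquad\mathcal K=\{x:\langle g_l,x\rangle\ge\eta\sqrt n\text{ for }l=1,2\}.$$

**The set $\mathcal K$ is not too small.** Let $u=\operatorname{sign}(g_1+g_2)$. With probability $1-o(1)$, we have $\langle g_l,u\rangle\ge\sqrt n/2$ and $\|g_l\|_2\le2$ for $l=1,2$. The product measure with mean $4\eta u$ then gives $\mathcal K$ mass $1-o(1)$, by Chebyshev's inequality. Its density with respect to the uniform measure has second moment at most $e^{16\eta^2n}$. By Cauchy–Schwarz, $\mathcal K$ has uniform measure at least $\frac12e^{-16\eta^2n}$. Condition on such $g_1,g_2$.

**A nearly gapped state in $\mathcal K$.** By Fact 7.2, $\Delta$ has a zero with probability $1-o(1)$. The law of $G$ is invariant under conjugation by diagonal sign matrices, so a uniformly chosen zero is uniform on the cube. Hence $\Delta^*=\min_{\mathcal K}\Delta$ vanishes with probability at least $\frac14e^{-16\eta^2n}$.

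The variable $\Delta^*$ is a $\sqrt2$-Lipschitz function of the standard Gaussians $\sqrt nG_{kl}$, $k<l$. Gaussian concentration first gives $\mathbb E\Delta^*\le8\eta\sqrt n+3$, and then $\Delta^*\le9\eta\sqrt n$ with probability $1-o(1)$. Let $x$ attain this minimum and set $X_0=(1,1,x)$. If $\mathcal K$ is empty, use the all-ones start. This choice does not depend on $A_{12}$.

**The neighborhood of $x$.** There are at most $(2e/\rho)^{\rho n}$ vectors $z\in\{-1,0,1\}^{n-2}$ with at most $r$ nonzero entries. By a union bound, with probability $1-o(1)$ all of them satisfy
$$|z^TGz|\le C\rho^{3/2}\sqrt{\log(1/\rho)}\,n,\qquad|\langle g_l,z\rangle|\le C\rho\sqrt{n\log(1/\rho)} .$$
Also $\|G\|_{\rm op}\le3$ with probability $1-o(1)$.

Let $x'=x-2z$ be obtained from $x$ by flipping a set $R$ of at most $r$ sites. For small $\rho$, we have $\langle g_l,x'\rangle\ge\eta\sqrt n/2$ for $l=1,2$. If $|R|=r$, Cauchy–Schwarz also gives
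$$z^TGx=\sum_{k\in R}x_k(Gx)_k\ge\gamma(r-\rho^3n)-9\eta\sqrt{rn}-3\rho^{3/2}n=\gamma r-O(\rho^{5/4}n).$$
Put $H(x)=\frac12x^TGx+\langle g_1+g_2,x\rangle$. For $|R|=r$, small $\rho$, and large $n$, it follows that
$$H(x)-H(x')=2z^TGx-2z^TGz+2\langle g_1+g_2,z\rangle\ge\gamma r .$$

**Coupling.** Modify Glauber dynamics so that sites $1$ and $2$ always update to $+1$. The modified trajectory is independent of $A_{12}$. On the other sites, the modified chain is reversible for the measure proportional to $e^{\beta H}$.

By reversibility, the modified chain is at $x'$ at any given time with probability at most $e^{\beta(H(x')-H(x))}$. It is therefore at distance exactly $r$ from $x$ with probability at most $2^ne^{-\beta\gamma r}$. For $\beta\ge\beta_0=\max\{1,2/(\gamma\rho)\}$ and large $n$, this is at most $e^{-n}$. So with probability $1-o(1)$, the modified chain stays within distance $r$ of $x$ for $e^{\eta\sqrt n/3}$ steps.

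In that region the fields at sites $1$ and $2$ are at least $\beta\eta\sqrt n/2-|A_{12}|$, which exceeds $\eta\sqrt n/3$ with probability $1-o(1)$. A true update of either site then returns $-1$ with probability at most $e^{-2\eta\sqrt n/3}$. The true and modified trajectories can thus be coupled to agree for $e^{\eta\sqrt n/3}$ steps with probability $1-o(1)$. This proves the theorem with $c=\eta/3$. $\square$

## 8 Conclusions and Open Questions

Logistic regression can learn from a trajectory when the width is large and the chain does not mix. For models of bounded spectral size, the remaining obstruction is spins that stay frozen while they are observed. We leave two questions open.

**Question 2.** *At low temperature, do parts 2 and 3 of Theorem 6.2 hold from a uniformly random start?*

By Theorem 5.1, it would suffice to prove Gaussian tail bounds for the local fields, uniformly in time. For this start we have only the bound $T=e^{O(1/\varepsilon)}n$ of part 1.

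**Question 3.** *Does Theorem 5.1 extend to mixed $p$-spin models?*

The time-reversal identity (7) holds for any Gibbs measure. For higher-order models, however, the prediction error is a polynomial in the spins, so Proposition 5.5 would need a replacement.
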